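\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\theoremstyle{definition}\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{claim}[definition]{Claim}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}\newtheorem{note}[definition]{Note}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diam}{\mathrm{diam}}

\title{The Privacy Cost of Deriving Many Differentially Private Mechanisms from One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brenner and Nissim [FOCS 2010] ruled out universally optimal mechanisms for most queries by exhibiting two or three $\eps$-differentially private mechanisms that cannot all be derived, by post-processing, from a single $\eps$-differentially private mechanism. We ask how private a \emph{common source} of $k$ such mechanisms can be. Running them independently costs $k\eps$. We show that one can often do much better, with pure differential privacy and with every output distribution reproduced exactly.

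For a count query there is one $O(\eps^{2/3})$-private mechanism from which \emph{every} oblivious $\eps$-private mechanism can be derived ($\eps\le1$). The exponent is optimal, and the geometric mechanism does not attain it. We also find the optimal order for sums, histograms and bundles of counts. For any query with $N$ possible results it is $\eps\sqrt N$ once $\eps$ is small enough.

For $k$ given mechanisms, the cost is governed by the doubling dimension $d$ of the query's privacy constraint graph. A budget of $O\big(\eps\sqrt{k(d+\log k+\log\log \diam)}\big)$ always suffices. Conversely, for every query and every $k\le 2^{d/2}$, a budget of $\Omega(\eps\min\{k,\sqrt{kd}\})$ is needed at some privacy level $\eps$.
\end{abstract}

\tableofcontents

\section{Introduction}

A curator who answers a query under \emph{differential privacy}~\cite{DMNS06} has many mechanisms to choose from, and information consumers with different priors and loss functions prefer different ones. If each of $k$ consumers gets an independent execution of her preferred $\eps$-private mechanism, then the outputs together are in general only $k\eps$-private.

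Ghosh, Roughgarden and Sundararajan~\cite{GRS09}, and then Gupte and Sundararajan~\cite{GS10}, found a setting in which this loss is avoided. For a count query and monotone loss functions, every consumer can remap the output of the geometric mechanism into an optimal mechanism of her own. Brenner and Nissim~\cite{BN10} proved that this fails for sums, histograms and bundles of counts, and indeed for every query whose \emph{privacy constraint graph} contains a cycle. Their proofs produce two $\eps$-private mechanisms such that no $\eps$-private mechanism derives both.

Call a mechanism from which $X_1,\dots,X_k$ can all be derived a \emph{common source} of them. The budget of a common source may thus have to exceed $\eps$, and it never has to exceed $k\eps$. Where between these bounds does it lie? How does it depend on the query, and at what value does it stop growing with $k$? An upper bound here applies in every utility model, since each consumer receives exactly the distribution she asked for.

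\subsection{Our Results and Directions for Further Work}

As in the papers above, we consider oblivious mechanisms. Let $\kappa_k(\eps)$ be the budget needed for a common source of $k$ arbitrary $\eps$-private mechanisms. Let $\kappa_\infty(\eps)$ be the budget needed for a \emph{universal source}, which derives all of them. We begin with the queries studied in~\cite{BN10}.

\medskip\noindent{\bf Corollary~\ref{cor:families} {\rm (Informal)}.} {\em For large databases, and as long as the budget is below $1$, $\kappa_\infty(\eps)$ has order $\eps^{2/3}$ for a count, $(m\eps^2)^{1/3}$ for a sum of values in $\{0,\dots,m\}$, and $\eps^{2/(q+2)}$ for $q$ counts or a histogram with $q+1$ bins ($q$ fixed).}

\medskip
These are cases of one formula, in terms of the sizes of balls in the constraint graph (Theorem~\ref{thm:growth}). At very high privacy, only the number of vertices of the graph matters.

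\medskip\noindent{\bf Theorem~\ref{thm:sqrtN} {\rm (Informal)}.} {\em For every query with $N$ possible results and all small enough $\eps$, $\kappa_\infty(\eps)=\Theta(\eps\sqrt N)$, with absolute constants.}

\medskip
Since $N$ is typically exponential in the dimension of the query, universal sources are expensive in high dimension. Serving $k$ given consumers can be much cheaper.

\medskip\noindent{\bf Theorems~\ref{thm:upper} and~\ref{thm:lower} {\rm (Informal)}.} {\em Let the constraint graph have doubling dimension $d$, and diameter at most doubly exponential in $d$. For all $k\le2^{d/2}$, the worst ratio $\kappa_k(\eps)/\eps$ is $\Theta(\min\{k,\sqrt{kd}\})$.}

\medskip
So independent executions are optimal, up to a constant, for the first $d$ consumers. Beyond that point, correlating the executions gives square-root composition under pure differential privacy.

Our constructions are not computationally efficient in general, and Theorem~\ref{thm:upper} needs the $k$ mechanisms in advance. Efficient and online versions would be useful. We do not settle here whether the terms $\log k$ and $\log\log\diam$ in Theorem~\ref{thm:upper} are needed, or how the constants in Corollary~\ref{cor:families} should depend on $q$.

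\subsection{Related Work}

The closest work is~\cite{BN10}, from which we take the constraint graph and the problem of deriving several mechanisms from one. The derivability order is Blackwell's~\cite{Bla53}, and was studied for private mechanisms by Kifer and Lin~\cite{KL10}. Gupte and Sundararajan~\cite{GS10} showed that a $\beta$-private count mechanism is derivable from the $\beta$-private geometric mechanism iff its columns satisfy $x_{i-1}+x_{i+1}\le 2x_i\cosh\beta$. This gives $\kappa_\infty(\eps)=O(\sqrt\eps)$ for counts and $\eps\le1$. Applied to randomized response on the parity of the count, it also shows that the geometric mechanism needs $\beta\ge\sqrt{2\eps}$ to be a universal source. Fernandes et al.~\cite{FMPD22} study universal optimality for general metrics and losses. For a single record, Zhang~\cite{Zha26} keeps the budget at $\eps$ and determines the fraction of the value of information that one mechanism can guarantee to all consumers. We keep the utility intact and measure the budget.

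Advanced composition~\cite{DRV10} gives square-root growth for independent executions, at the price of passing to $(\eps,\delta)$-privacy. Bun, Nelson and Stemmer~\cite{BNS18} showed that in the local model the composition of $k$ randomized responses is statistically close to a purely private mechanism with such a budget. The hypercube mechanism of~\cite{DJW13} achieves a related saving. There are also conversions from relaxed to pure privacy that approximately retain accuracy~\cite{BS16,LWMW25}. These results do not reproduce arbitrary prescribed distributions on a general constraint graph. Exact distributions are reproduced in work on releasing one additive-noise mechanism at several privacy levels~\cite{KHP16,ARNP25}, whereas our mechanisms need not be related to each other.

We borrow several ideas. The envelope in Section~\ref{sec:k} is McShane's extension formula~\cite{McS34}, which Borgs et al.~\cite{BCSZ18} applied to private mechanisms. Packing lower bounds go back to Hardt and Talwar~\cite{HT10}, and are developed for metric spaces in~\cite{BSV24}. The clustering in Claim~\ref{clm:sparse} follows the spanner constructions of Elkin and Peleg~\cite{EP04}. Lemma~\ref{lem:represent} is proved by a Cram\'er--Rao argument. In the language of Banach spaces it bounds a $1$-summing norm, and such norms are known to control the analogous problem of joint measurability~\cite{BJN22}.

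\section{Preliminaries}

\subsection{Oblivious Mechanisms and the Constraint Graph}

Fix a query $f:\mathcal D^n\to V$ onto a finite set $V$ of $N\ge2$ results. Its \emph{privacy constraint graph} $G_f$~\cite{BN10} has vertex set $V$, and joins two results if they are attained on databases that differ in one record. The graph is connected. We write $\rho$ for its shortest-path metric, $\diam$ for its diameter, and $B(v,s)$ for the closed ball of real radius $s$ around $v$. For $g:V\to\mathbb R$, let $\Lip(g)$ be the maximum of $|g(u)-g(v)|$ over edges $uv$.

An (oblivious) \emph{mechanism} $X$ assigns a distribution $X(v,\cdot)$ to each $v\in V$. It is \emph{$\eps$-private} if $X(u,S)\le e^\eps X(v,S)$ for all adjacent $u,v$ and all events $S$. The parameter $\alpha$ of~\cite{BN10} is $e^{-\eps}$. The mechanisms requested by consumers have finite range, and we discard their zero columns. They are then positive row-stochastic matrices with $\Lip(\ln X(\cdot,r))\le\eps$ for every output $r$.

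Our lower bounds use the following mechanisms. For $\Lip(g)\le1$, let
\begin{equation}\label{eq:logistic}
X_g(v,y)=\frac1{1+e^{-y\eps g(v)}},\qquad y\in\{-1,1\}.
\end{equation}
This mechanism is $\eps$-private, and its expected output on $v$ is $\tanh(\eps g(v)/2)$.

\subsection{Remapping and Common Sources}

A mechanism $X$ is \emph{derivable} from $U$ if $X=UT$ for a randomized remapping $T$ of the output of $U$. The range of $U$ may be continuous.

\begin{definition}
$\kappa_k(\eps)$ is the infimum of all $\beta$ such that any $k$ $\eps$-private mechanisms are derivable from a common $\beta$-private mechanism. $\kappa_\infty(\eps)$ is the infimum of all $\beta$ such that one $\beta$-private mechanism derives every $\eps$-private mechanism.
\end{definition}

Both quantities are non-decreasing in $\eps$, and $\eps\le\kappa_k(\eps)\le\min\{k\eps,\kappa_\infty(\eps)\}$. A \emph{coupling} of $X_1,\dots,X_k$ is a mechanism with outputs $(r_1,\dots,r_k)$ in which $r_j$ has distribution $X_j(v,\cdot)$ on every input $v$. A coupling is a common source. Conversely, applying all $k$ remappings to the output of a $\beta$-private common source gives a $\beta$-private coupling.

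\subsection{Growth and Dimension}

Let $\vol(s)=\max_v|B(v,s)|$. We say that $G_f$ has \emph{growth constant} $\Gamma$ if $|B(v,2s)|\le\Gamma|B(v,s)|$ for all $v$ and all $s\ge1$.

The \emph{doubling dimension} $d$ is defined by letting $2^d$ be the least integer such that, for every $s>0$, every ball of radius $2s$ is covered by $2^d$ balls of radius $s$. Thus $1\le d\le\log N$, where $\log$ is to base $2$. For $t\le s$, a ball of radius $s$ is covered by at most $(2s/t)^d$ balls of radius $t$.

\subsection{Probabilistic Tools}\label{sec:tools}

A random variable $Y$ is \emph{$\sigma$-subgaussian} if $\E e^{\lambda Y}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. We use four standard facts. See~\cite{BLM13} for the first three and~\cite{Pre73} for the last.
\begin{enumerate}
\item (Bounded differences.) If $Y$ is a function of at most $k$ independent variables, and changing one of them changes $Y$ by at most $2b$, then $Y-\E Y$ is $b\sqrt k$-subgaussian.
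\item (Maximal inequality.) The maximum of $M$ $\sigma$-subgaussian variables has expectation at most $\sigma\sqrt{2\ln M}$.
\item (Dudley.) Suppose that $(Z_u)_{u\in S}$ are centered and each $Z_u-Z_{u'}$ is $\sigma\rho(u,u')$-subgaussian. Then $\E\max_uZ_u=O\big(\sigma\int_0^\infty\sqrt{\ln\mathcal N(t)}\,dt\big)$, where $\mathcal N(t)$ is the number of balls of radius $t$ needed to cover $S$.
\item (Pr\'ekopa.) Marginals of log-concave functions are log-concave.
\end{enumerate}

\section{Universal Sources for Count Queries and Their Generalizations}\label{sec:all}

\begin{theorem}\label{thm:sqrtN}
There are absolute constants $c,C>0$ such that for every query and every $\eps\le c/(\sqrt N\,\diam)$,
\[
\eps\sqrt N/20\le\kappa_\infty(\eps)\le C\eps\sqrt N .
\]
\end{theorem}

For larger $\eps$, it pays to spend a budget of about $1/R$ on locating the result within distance $R$, and then to work inside a ball. This suggests the quantity
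\[
\Phi(\eps)=\inf_{R\ge1}\Big(\frac1R+\eps\sqrt{\vol(R)}\Big).
\]

\begin{theorem}\label{thm:growth}
Let $\eps\le1$. For every query, $\kappa_\infty(\eps)\ge\min\{1,\Phi(\eps)/21\}$. If $G_f$ has growth constant $\Gamma$, then $\min\{1,\kappa_\infty(\eps)\}\le C_\Gamma\Phi(\eps)$, where $C_\Gamma$ depends only on $\Gamma$.
\end{theorem}

\subsection{The Lower Bound}

\begin{claim}\label{clm:volume}
If $\eps\le1$, $R\ge1$, and some universal source is $\beta$-private with $\beta\le1/R$, then $\beta\ge\eps\sqrt{\vol(R)}/20$.
\end{claim}

\begin{proof}
Take a ball $B(o,R)$ with $\vol(R)$ vertices, and two-color a spanning tree of it. Let $I$ be the larger color class. Every $v\in I$ has a neighbor $v'\in B(o,R)\setminus I$. For $\sigma\in\{-1,1\}^I$, let $g_\sigma$ equal $\sigma_v/2$ at $v\in I$ and $0$ elsewhere. The mechanism $X_{g_\sigma}$ of Equation~\eqref{eq:logistic} has mean $\tau\sigma_v$ at $v$ and mean $0$ at $v'$, where $\tau=\tanh(\eps/4)\ge\eps/5$.

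Let $U$ be a $\beta$-private coupling of all these mechanisms, with outputs $y=(y_\sigma)$. Put $\Delta_v(y)=U(v,y)-U(v',y)$. Privacy gives
\[
|\Delta_v(y)|\le\beta\max\{U(v,y),U(v',y)\}\le e\beta\,U(o,y).
\]
For every $\sigma$,
\[
\tau|I|=\sum_y y_\sigma\sum_{v\in I}\sigma_v\Delta_v(y)\le\sum_y\Big|\sum_{v\in I}\sigma_v\Delta_v(y)\Big| .
\]
The average of the right side over $\sigma$ is at most $\sum_y(\sum_v\Delta_v(y)^2)^{1/2}\le e\beta\sqrt{|I|}$. Since $|I|\ge\vol(R)/2$ and $5e\sqrt2<20$, the claim follows.
\end{proof}

Taking $R=\diam$ gives $\kappa_\infty(\eps)\ge\min\{1/\diam,\eps\sqrt N/20\}$, which is the lower bound of Theorem~\ref{thm:sqrtN}. If a universal source has budget $\beta\le1$, then taking $R=1/\beta$ gives $\Phi(\eps)\le21\beta$. This is the lower bound of Theorem~\ref{thm:growth}.

\subsection{The Basic Construction}

Our source will output a random Lipschitz function. The main step is to find a distribution on such functions from which every Lipschitz function can be recovered with small weights.

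\begin{lemma}\label{lem:represent}
There is an absolute constant $C_1\ge1$ with the following property. Let $H$ be a connected graph with $\nu\ge2$ vertices and a root $o$. There is a random function $F$ on its vertices, with $F(o)=0$, $\Lip(F)\le1$ and $\E F=0$, such that every $g$ with $g(o)=0$ can be written as
\[
g(v)=\E[\Lambda(F)F(v)]\quad\text{for all }v,
\]
where $\Lambda$ is real-valued, $\E\Lambda(F)=0$ and $|\Lambda|\le C_1\sqrt\nu\,\Lip(g)$.
\end{lemma}

The graph may have many more than $\nu$ edges, so we first replace its constraints by a sparse system. In the following claim and in the proof of the lemma, $\rho$ denotes distance in $H$.

\begin{claim}\label{clm:sparse}
There is a finite list of pairs $e=(a_e,b_e)$ of distinct vertices, with weights $w_e>0$, such that:
\begin{enumerate}
\item[(a)] if $|x(a_e)-x(b_e)|\le w_e$ for all $e$, then $\Lip(x)\le1$;
\item[(b)] $\sum_e(\rho(a_e,b_e)/w_e)^2=O(\nu)$.
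\end{enumerate}
\end{claim}

\begin{proof}
We build graphs $H_0=H,H_1,\dots$ on shrinking vertex sets. Call a vertex of $H_i$ \emph{heavy} if its degree is at least $200$, and \emph{light} otherwise. Choose a maximal set of heavy vertices at pairwise $H_i$-distance at least $3$, and call them \emph{centers}. Assign to each heavy vertex $v$ a center $p(v)$ at $H_i$-distance at most $2$. Add to the list, with weight $2^{-i-2}$, all edges of $H_i$ with a light endpoint, and all pairs $(v,p(v))$ with $v\ne p(v)$. The vertices of $H_{i+1}$ are the centers. Its edges are the pairs $p(u)\ne p(v)$ for which $u,v$ are heavy and adjacent in $H_i$.

Centers have disjoint neighborhoods. Hence $H_i$ has at most $\nu/200^i$ vertices, and the process ends. For $x$ as in (a), let $\ell_i$ be the largest difference of $x$ along an edge of $H_i$, or $0$ if there is no edge. Then $\ell_i\le\ell_{i+1}+2^{-i-1}$, so $\ell_0\le1$.

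By induction, edges of $H_i$ have $\rho$-length at most $5^i$. Level $i$ therefore contributes at most $200\nu/200^i$ pairs, each with $\rho(a_e,b_e)/w_e\le8\cdot10^i$. Its contribution to the sum in (b) is $O(\nu2^{-i})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:represent}]
We work in the vector space of functions $x$ with $x(o)=0$, and write $x_e=(x(a_e)-x(b_e))/w_e$. Let $F$ have density
\[
p(x)\propto\prod_e\varphi(x_e),\qquad\varphi(t)=\max\{0,1-t^2\}^3 .
\]
This density is even and twice continuously differentiable. By (a), it is supported on the compact set $\{x:\Lip(x)\le1\}$. On $(-1,1)$ put $\psi=-\ln\varphi$, so that $\psi''(t)=6(1+t^2)/(1-t^2)^2$.

Fix $g$ with $\Lip(g)\le1$. We first bound the Fisher information of $p$ in the direction $g$. Where $p>0$, let $\zeta=\partial_gp/p$. There we have $\partial_g^2p=p\cdot(\zeta^2-\sum_eg_e^2\psi''(x_e))$, and elsewhere $\partial_g^2p=0$. Since $\partial_g^2p$ integrates to zero,
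\[
\E\zeta(F)^2=\sum_eg_e^2\,\E\psi''(F_e).
\]
The density of $F_e$ is proportional to $\varphi(t)\omega(t)$, where $\omega(t)$ is the integral of the remaining factors over the slice $\{x_e=t\}$. The function $\omega$ is even and, by Pr\'ekopa's theorem, log-concave. So it is non-increasing in $|t|$, while $\psi''$ is increasing in $|t|$. Chebyshev's association inequality gives
\[
\E\psi''(F_e)\le\frac{\int_{-1}^1\psi''\varphi}{\int_{-1}^1\varphi}=\frac{21}2 .
\]
As $|g_e|\le\rho(a_e,b_e)/w_e$, property (b) yields $\E\zeta(F)^2\le A^2\nu$ for an absolute constant $A\ge1$.

Let $t=1/(A\sqrt\nu)$. The total variation distance between $F$ and $F+tg$ is at most $\frac t2\int|\partial_gp|=\frac t2\E|\zeta(F)|\le\frac12$. Let $\lambda$ be a linear functional, and put $b=t|\lambda(g)|/2$. Then
\[
\Pr[|\lambda(F)|<b]\le\Pr[|\lambda(F+tg)|<b]+\tfrac12\le\Pr[|\lambda(F)|\ge b]+\tfrac12 .
\]
Hence $\Pr[|\lambda(F)|\ge b]\ge\frac14$, and $\E|\lambda(F)|\ge t|\lambda(g)|/8$.

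The set $\{\E[\Lambda(F)F]:|\Lambda|\le1\}$ is convex and compact, and the maximum of $\lambda$ on it is $\E|\lambda(F)|$. By separation, it contains $tg/8$. Since $F$ is symmetric, replacing $\Lambda$ by its odd part preserves $\E[\Lambda(F)F]$ and makes $\E\Lambda(F)=0$. Rescaling proves the lemma with $C_1=8A$.
\end{proof}

We now turn the random function into a mechanism.

\begin{lemma}\label{lem:local}
Let $\emptyset\ne V_0\subsetneq V$ and $\nu=|V\setminus V_0|+1$, and suppose that every vertex is within distance $L$ of $V_0$. Let $\eta>0$, and suppose that $a=2C_1\eta\sqrt\nu$ is at most $1/(2L)$. Then one $2a$-private mechanism derives all matrices of the form $\mu(r)(1+h(v,r))$ in which $\mu$ is a probability vector and
\[
\sum_r\mu(r)h(v,r)=0\ \text{ for all }v,\qquad h(\cdot,r)=0\text{ on }V_0,\qquad\Lip(h(\cdot,r))\le\eta .
\]
\end{lemma}

\begin{proof}
Contract $V_0$ to a root and take $F$ from Lemma~\ref{lem:represent}. As a function on $V$, it satisfies $\Lip(F)\le1$ and $|F|\le L$. On input $v$, the mechanism outputs a function $x$ with density $1+ax(v)$ relative to the law of $F$. This is a probability density with values in $[\frac12,\frac32]$, and the mechanism is $2a$-private.

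Given $\mu$ and $h$, Lemma~\ref{lem:represent} provides functions $\Lambda_r$ with mean zero, $|\Lambda_r|\le\frac12$, and $a\E[\Lambda_r(F)F(v)]=h(v,r)$. Remap $x$ to $r$ with probability
\[
T(x,r)=\mu(r)\Big(1+\Lambda_r(x)-\sum_{r'}\mu(r')\Lambda_{r'}(x)\Big).
\]
These numbers are non-negative and sum to $1$, and $\E[(1+aF(v))T(F,r)]=\mu(r)(1+h(v,r))$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sqrtN}]
Fix a vertex $o$. An $\eps$-private $X$ has the above form with $V_0=\{o\}$, $\mu=X(o,\cdot)$ and $h(v,r)=X(v,r)/X(o,r)-1$. Here $\Lip(h(\cdot,r))\le\eps e^{\eps\,\diam}\le3\eps$. Apply Lemma~\ref{lem:local} with $\eta=3\eps$ and $L=\diam$. This gives the theorem with $C=1/c=12C_1$.
\end{proof}

\subsection{Generalizing the Construction to Large Diameter}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:growth}]
Write $\Phi=\Phi(\eps)$. Let $c\le1/8$ be a small constant, depending on $\Gamma$. The constants hidden in $O(\cdot)$ below depend on $\Gamma$ but not on $c$. We may assume that $\Phi\le c$, since otherwise any $C_\Gamma\ge1/c$ will do.

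Set $R=c/\Phi\ge1$. Some $R_0$ satisfies $1/R_0+\eps\sqrt{\vol(R_0)}\le2\Phi$, and then $R_0\ge R$. Therefore
\begin{equation}\label{eq:R}
\eps\sqrt{\vol(R)}\le2\Phi,\qquad\eps R\le\eps R\sqrt{\vol(R)}\le2c\le\tfrac14 .
\end{equation}
If some ball of radius $2R$ is all of $V$, then $N\le\Gamma\vol(R)$ and $\diam\le4R$. For small $c$, Theorem~\ref{thm:sqrtN} then applies and gives the result. So assume that there is no such ball.

\paragraph{The First Stage: a nearby vertex.}
On input $v$, release $z\in V$ with probability $K(v,z)=e^{-\rho(v,z)/R}/Z(v)$, where $Z(v)$ is the normalizing sum. This exponential mechanism~\cite{MT07} is $2/R$-private. We have $Z(v)\ge|B(v,R)|/e$. Summing over dyadic shells, and using $|B(v,2^iR)|\le\Gamma^i|B(v,R)|$, gives $Z(v)\le\sum_ze^{-\rho(v,z)/(2R)}=O(|B(v,R)|)$. Hence
\begin{equation}\label{eq:moment}
\sum_zK(v,z)\,e^{\rho(v,z)/(2R)}=O(1).
\end{equation}
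Also, $|K(v',z)-K(v,z)|=O(K(v,z)/R)$ for adjacent $v,v'$. Define
\[
\chi_z(v)=\max\Big\{0,1-\frac{\rho(v,z)}{2R}\Big\},\qquad\bar\chi(v)=\sum_zK(v,z)\chi_z(v).
\]
The same estimates give $\bar\chi(v)\ge|B(v,R)|/(2eZ(v))=\Omega(1)$ and $\Lip(\bar\chi)=O(1/R)$.

\paragraph{The Residual.}
Let $X$ be $\eps$-private. Running $X$ on $z$ in place of $v$ produces the mechanism $KX$, whose relative error is
\[
\xi(v,r)=1-\frac{(KX)(v,r)}{X(v,r)}=\sum_zK(v,z)\Big(1-\frac{X(z,r)}{X(v,r)}\Big).
\]
Abbreviate $\rho=\rho(v,z)$. The term in parentheses has absolute value at most $\eps\rho e^{\eps\rho}\le4\eps Re^{\rho/(2R)}$. It changes by $O(\eps e^{\rho/(2R)})$ when $v$ moves to a neighbor. By Equation~\eqref{eq:moment}, $|\xi|=O(\eps R)$ and $\Lip(\xi(\cdot,r))=O(\eps)$.

We divide this error among the vertices $z$ near $v$, by setting
\[
h_z(v,r)=\frac{\chi_z(v)}{\bar\chi(v)}\cdot\frac{X(v,r)}{X(z,r)}\cdot\xi(v,r).
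\]
Since $X(v,r)\xi(v,r)=X(v,r)-(KX)(v,r)$, we have $\sum_rX(z,r)h_z(v,r)=0$ and
\begin{equation}\label{eq:exact}
\sum_zK(v,z)\,X(z,r)\big(1+h_z(v,r)\big)=X(v,r).
\end{equation}
The function $h_z(\cdot,r)$ vanishes outside $B(z,2R)$. On an edge meeting this ball, its three factors have sizes $O(1)$, $O(1)$, $O(\eps R)$, and they change by $O(1/R)$, $O(\eps)$, $O(\eps)$ respectively. Thus $\Lip(h_z(\cdot,r))\le\eta$ for some $\eta=O(\eps)$ that does not depend on $X$.

\paragraph{The Second Stage: correcting the residual.}
After releasing $z$, run the mechanism of Lemma~\ref{lem:local} with this $\eta$ and with $V_0=V\setminus B(z,2R)$. We may take $L=5R$, and $\nu\le\Gamma\vol(R)+1$. By Equation~\eqref{eq:R}, $a=O(\Phi)$ and $aL=O(c)$, so the lemma applies when $c$ is small.

Neither stage depends on $X$, and their total budget is $2\Phi/c+O(\Phi)$. A consumer who wants $X$ reads $z$, and remaps the second output to $X(z,r)(1+h_z(v,r))$. By Equation~\eqref{eq:exact}, she obtains exactly $X$.
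\end{proof}

\subsection{Sums, Histograms and Bundles of Counts}

By a \emph{bundle of $q$ counts} we mean the sum of $n$ records from $\{0,1\}^q$.

\begin{corollary}\label{cor:families}
Let $\eps\le1$. For the sum of $n$ records from $\{0,\dots,m\}$, where $m=1$ is the count query,
\[
\min\{1,\kappa_\infty(\eps)\}=\Theta\big(\min\{1,\ (m\eps^2)^{1/3},\ \eps\sqrt{mn}\}\big),
\]
with absolute constants. For a bundle of $q$ counts, and for a histogram with $q+1$ bins,
\[
\min\{1,\kappa_\infty(\eps)\}=\Theta_q\big(\min\{\eps^{2/(q+2)},\ \eps n^{q/2}\}\big).
\]
\end{corollary}

\begin{proof}
For sums, $\rho(u,v)=\lceil|u-v|/m\rceil$, so every ball of radius $s\ge1$ has $\Theta(m\min\{s,n\})$ vertices. For bundles $\rho(u,v)=\|u-v\|_\infty$, and for histograms $\rho(u,v)=\frac12\|u-v\|_1$. In both cases every such ball has $\Theta_q(\min\{s,n\}^q)$ vertices. (For the lower estimate in a histogram, move records out of the largest bin.) The growth constants are therefore $O(1)$ and $O_q(1)$. Apply Theorem~\ref{thm:growth} and optimize over $R$.
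\end{proof}

For counts the truncation at $1$ can be dropped, because $\kappa_\infty(1)=O(1)$ by the criterion of~\cite{GS10} quoted in the introduction.

\begin{note}
The lower bounds of the corollary also hold for non-oblivious sources. Represent each result by one sorted database: fill the records from left to right for sums, and sort each coordinate separately for bundles. Adjacent results then get databases that differ in at most $2$ records for sums, and in at most $q$ records otherwise. Restricting a source to these databases makes it oblivious, and multiplies its budget by at most that factor.
\end{note}

\section{A Characterization of the Cost of $k$ Consumers}\label{sec:k}

We now consider an arbitrary query, with doubling dimension $d$, and $k$ mechanisms known to the curator. All constants in this section are absolute.

\begin{theorem}\label{thm:upper}
For every query, every $k$ and every $\eps>0$,
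\[
\kappa_k(\eps)=O\Big(\eps\sqrt{k\big(d+\log k+\log\log(4\,\diam)\big)}\Big).
\]
In particular, $\kappa_k(\eps)=O(\eps\sqrt{k\log(kN)})$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For every query and every $k\le2^{d/2}$, there is an $\eps>0$ for which $\kappa_k(\eps)=\Omega(\eps\min\{k,\sqrt{kd}\})$.
\end{theorem}

Together with $\kappa_k(\eps)\le k\eps$, these give
\[
\sup_{\eps>0}\frac{\kappa_k(\eps)}{\eps}=\Theta\big(\min\{k,\sqrt{kd}\}\big)\qquad\text{whenever }k\le2^{d/2}\text{ and }\diam\le2^{2^d}.
\]

\paragraph{Outline of this Section.}
We start from independent executions, and raise the entries of their joint matrix as little as possible to meet the constraints of $\beta$-privacy. This adds mass and distorts the marginals. We first show that if little mass is added, then an explicit correction restores all the marginals exactly and costs only $\eps$. We then bound the added mass by chaining. The lower bound comes last.

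\subsection{Restoring the Marginals}

Let $X_1,\dots,X_k$ be $\eps$-private, and let $\eps\le\beta\le k\eps$. For $r=(r_1,\dots,r_k)$ define
\[
P(v,r)=\prod_jX_j(v,r_j),\qquad W(v,r)=\max_{u\in V}P(u,r)\,e^{-\beta\rho(u,v)} .
\]
Then $W\ge P$ and $\Lip(\ln W(\cdot,r))\le\beta$. Let $A_v=\{r:W(v,r)>P(v,r)\}$, and put $\delta=1/(20k^2)$.

\begin{lemma}\label{lem:correct}
Suppose that for all $v$, all $j$, and all outputs $a$ of $X_j$,
\begin{equation}\label{eq:small}
\sum_{r\in A_v:\ r_j=a}W(v,r)\le\delta\,X_j(v,a).
\end{equation}
Then $X_1,\dots,X_k$ have a $(\beta+\eps)$-private coupling.
\end{lemma}

\begin{proof}
Define the relative excess of each marginal, and the total excess, by
\[
\eta_j(v,a)=\sum_{r:\ r_j=a}\frac{W(v,r)-P(v,r)}{X_j(v,a)},\qquad\eta_0(v)=\sum_r\big(W(v,r)-P(v,r)\big).
\]
They lie in $[0,\delta]$, and $\sum_aX_j(v,a)\eta_j(v,a)=\eta_0(v)$ for each $j$. Set
\[
\Psi(v,r)=\sum_{j=1}^k\eta_j(v,r_j)-(k-1)\eta_0(v),\qquad U(v,r)=W(v,r)-P(v,r)\Psi(v,r).
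\]
Since $P(v,\cdot)$ is a product distribution, $\sum_{r:\,r_j=a}P(v,r)\Psi(v,r)=X_j(v,a)\eta_j(v,a)$. Hence the $j$th marginal of $U$ is exactly $X_j$. In particular, the rows of $U$ sum to $1$.

It remains to check positivity and privacy. Let $\theta=P/W\in(0,1]$. Its logarithm is $2k\eps$-Lipschitz in $v$, and so is $\theta$ itself. Fix $j$ and $a$, and let $w(v,r)=W(v,r)/X_j(v,a)$, whose logarithm is also $2k\eps$-Lipschitz. Then $\eta_j(v,a)=\sum_{r:\,r_j=a}w(1-\theta)$. With primes denoting values at a neighbor of $v$,
\[
w(1-\theta)-w'(1-\theta')=w(\theta'-\theta)+(w-w')(1-\theta')\le4k\eps\,w .
\]
For $r\notin A_v$ the left side is at most $0$. Summing over $r$ and using Equation~\eqref{eq:small}, we get $\eta_j-\eta_j'\le4k\eps\delta$. By symmetry, $\Lip(\eta_j(\cdot,a))\le4k\eps\delta$. The same argument with $W$ in place of $w$ gives $\Lip(\eta_0)\le4k\eps\delta$.

For every $r$ we now have $|\Psi|\le k\delta\le1/20$ and $\Lip(\Psi)\le8k^2\eps\delta$. Thus $\Lip(\theta\Psi)\le10k^2\eps\delta=\eps/2$. It follows that $U=W\cdot(1-\theta\Psi)$ is positive, and that $\Lip(\ln U(\cdot,r))\le\beta+\eps$.
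\end{proof}

\subsection{Bounding the Added Mass}

Let $Q$ be a product of at most $k$ $\eps$-private mechanisms. We write $\E_w$ for expectation over $r\sim Q(w,\cdot)$.

\begin{claim}\label{clm:chain}
There is a constant $C_0$ such that for all $w\in V$ and all $s,\lambda>0$,
\[
\E_w\max_{u\in B(w,s)}\Big(\frac{Q(u,r)}{Q(w,r)}\Big)^\lambda\le\exp\Big(C_0\lambda\eps s\sqrt{kd}+\tfrac12\lambda^2k\eps^2s^2\Big).
\]
\end{claim}

\begin{proof}
Let $Y_u=\ln(Q(u,r)/Q(w,r))$ and $Z_u=Y_u-\E_wY_u$. By Jensen's inequality $\E_wY_u\le0$, so $Y_u\le Z_u$. The difference $Y_u-Y_{u'}$ is a sum of at most $k$ independent terms, each of absolute value at most $\eps\rho(u,u')$. So $Z_u-Z_{u'}$ is $\eps\sqrt k\rho(u,u')$-subgaussian. For $Z^*=\max_{u\in B(w,s)}Z_u$, Dudley's bound gives
\[
\E_wZ^*=O\Big(\eps\sqrt k\int_0^s\sqrt{d\ln(2s/t)}\,dt\Big)\le C_0\eps s\sqrt{kd}.
\]
Changing one coordinate of $r$ changes $Z^*$ by at most $2\eps s$. The bounded differences inequality completes the proof.
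\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Set
\[
J=\max\big\{64C_0^2d,\ 32d,\ 32\ln\big(20k^2\log(4\,\diam)\big)\big\},\qquad\gamma=\eps\sqrt{kJ},\qquad\beta=\gamma+\eps .
\]
We show that $\kappa_k(\eps)\le\beta+\eps$. If $\beta>k\eps$, independent executions suffice. Otherwise, by Lemma~\ref{lem:correct}, it is enough to verify Equation~\eqref{eq:small}.

Fix $v$, $j$ and $a$, and let $Q$ be the product of the mechanisms other than $X_j$. Since $X_j(u,a)\le e^{\eps\rho(u,v)}X_j(v,a)$, for $r_j=a$ we have
\[
\frac{W(v,r)}{P(v,r)}\le M:=\max_u\frac{Q(u,r)}{Q(v,r)}\,e^{-\gamma\rho(u,v)} .
\]
So it suffices to prove that $\E_v[M\mathbf 1_{M>1}]\le\delta$. For $s=1,2,4,\dots,2^{\lceil\log\diam\rceil}$, let
\[
M_s=e^{-\gamma s/2}\max_{u\in B(v,s)}\frac{Q(u,r)}{Q(v,r)} .
\]
If $M>1$, then the maximum defining $M$ is attained at some $u\ne v$, and $M\le M_s$ for the $s$ with $s/2<\rho(u,v)\le s$. Hence $M\mathbf 1_{M>1}\le\sum_sM_s^{\lambda_s}$ for any exponents $\lambda_s\ge1$.

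By the choice of $J$, the exponent in Claim~\ref{clm:chain} is at most $\lambda\gamma s/8+(\lambda\gamma s)^2/(2J)$. Put $s_0=J/(4\gamma)$. When $\lambda s=s_0$, this bound equals $J/16$.

\paragraph{Small Scales: $s\le s_0$.}
Take $\lambda_s=s_0/s$. Then $\E_vM_s^{\lambda_s}\le e^{-J/8}e^{J/16}=e^{-J/16}$.

\paragraph{Large Scales: $s=xs_0$ with $x>1$.}
Take $\lambda_s=1$, and cover $B(v,s)$ by at most $(2x)^d\le e^{dx}$ balls $B(w,s_0)$. For each of them, a change of measure gives
\[
\E_v\max_{u\in B(w,s_0)}\frac{Q(u,r)}{Q(v,r)}=\E_w\max_{u\in B(w,s_0)}\frac{Q(u,r)}{Q(w,r)}\le e^{J/16}.
\]
Therefore $\E_vM_s\le\exp(dx+J/16-Jx/8)\le e^{-J/32}$.

\medskip
There are at most $\log(4\,\diam)$ scales, so $\E_v[M\mathbf 1_{M>1}]\le\log(4\,\diam)\,e^{-J/32}\le\delta$.
\end{proof}

\subsection{Necessity of the Dependence on the Dimension}

\begin{lemma}\label{lem:pack}
Suppose that $S\subseteq V$ consists of $M\ge\max\{2,k^2\}$ vertices with pairwise distances in $[s,4s]$. Let $t=\min\{k,\ln M\}$. If $\eps\ge\sqrt{t/k}\,/s$, then $\kappa_k(\eps)=\Omega(t/s)$.
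\end{lemma}

\begin{proof}
By monotonicity, assume that $\eps s=\sqrt{t/k}\le1$. If $t<300$, then $k$ is bounded by a constant, because $k\le\sqrt M$. In that case $\kappa_k(\eps)\ge\eps\ge t/(ks)$ suffices. So let $t\ge300$, fix $\beta>\kappa_k(\eps)$, and put $b=4\beta s$. We show that $b\ge t/100$. This is clear if $b\ge\frac12\ln M$. Otherwise $\ell=\lfloor Me^{-b}\rfloor$ satisfies $\ell\ge k$ and $M/\ell\le2e^b$.

Choose independent uniform vectors $\sigma(v)\in\{-1,1\}^k$ for $v\in S$. For $y\in\{-1,1\}^k$ and an $\ell$-element set $I\subseteq S$, the average $\frac1\ell\sum_{v\in I}\langle\sigma(v),y\rangle$ is $\sqrt{k/\ell}$-subgaussian. There are at most $2^k(eM/\ell)^\ell\le e^{\ell(b+3)}$ pairs $(y,I)$. By the maximal inequality, we can fix $\sigma$ so that
\begin{equation}\label{eq:signs}
\frac1\ell\sum_{v\in I}\langle\sigma(v),y\rangle\le\sqrt{2k(b+3)}\qquad\text{for all }y\text{ and }I.
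\end{equation}

Let $g_j(v)=\min_{u\in S}(s\sigma_j(u)/2+\rho(u,v))$. Then $\Lip(g_j)\le1$, and $g_j=s\sigma_j/2$ on $S$. The mechanism $X_{g_j}$ has mean $\tau\sigma_j(v)$ at $v\in S$, where $\tau=\tanh(\eps s/4)\ge\eps s/5$. Run a $\beta$-private coupling of $X_{g_1},\dots,X_{g_k}$ on a uniformly random $v\in S$, and let $y$ be its output. Then $\E\langle\sigma(v),y\rangle=\tau k$.

By privacy, the posterior of $v$ given $y$ has all its probabilities at most $e^b/M\le1/\ell$. It is therefore a mixture of uniform distributions on $\ell$-element sets, and Equation~\eqref{eq:signs} gives $\tau k\le\sqrt{2k(b+3)}$. Thus $2(b+3)\ge\tau^2k\ge t/25$, and $b\ge t/100$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By the definition of $d$, some ball of some radius $2s$ cannot be covered by fewer than $2^d$ balls of radius $s$. A maximal subset of this ball with pairwise distances greater than $s$ has at least $2^d$ vertices. Apply Lemma~\ref{lem:pack} to $2^d$ of them, with $t=\min\{k,d\ln2\}$ and $\eps=\sqrt{t/k}\,/s$. Its conclusion is $\kappa_k(\eps)=\Omega(\eps\sqrt{kt})$.
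\end{proof}

For bundles of counts, the bound is attained over a whole range of privacy levels.

\begin{corollary}
Consider a bundle of $q$ counts on $n\le2^{2^q}$ records. If $k\le2^{q/2}$ and $1/n\le\eps\le\min\{1,\sqrt{q/k}\}$, then $\kappa_k(\eps)=\Theta(\eps\min\{k,\sqrt{kq}\})$.
\end{corollary}

\begin{proof}
Here $V=\{0,\dots,n\}^q$ with the $\ell_\infty$ metric, so $d\le q\log3$. The upper bound follows from Theorem~\ref{thm:upper} and from $\kappa_k(\eps)\le k\eps$. For the lower bound, let $t=\min\{k,q\ln2\}$ and $s=\lceil\sqrt{t/k}/\eps\rceil$. Then $s\le n$ and $s=O(\sqrt{t/k}/\eps)$. Apply Lemma~\ref{lem:pack} to $S=\{0,s\}^q$.
\end{proof}

\begin{note}
The lower bound remains true if consumers ask only for their optimal utility, provided that general loss functions are allowed. In Lemma~\ref{lem:pack}, let consumer $j$ be Bayesian, with a uniform prior on $S$, and let her goal be to guess $\sigma_j(v)$. The proof uses only that her guess has correlation at least $\tau$ with $\sigma_j(v)$, which her optimal $\eps$-private mechanism achieves. Such losses need not be monotone in the sense of~\cite{GRS09}.
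\end{note}

\begin{thebibliography}{99}

\bibitem{ARNP25} J.~D. Andersson, L.~Retschmeier, B.~Nelson and R.~Pagh. Private lossless multiple release. arXiv:2505.22449, 2025.

\bibitem{Bla53} D.~Blackwell. Equivalent comparisons of experiments. \emph{Ann. Math. Statist.} 24(2):265--272, 1953.

\bibitem{BJN22} A.~Bluhm, A.~Jen\v{c}ov\'a and I.~Nechita. Incompatibility in general probabilistic theories, generalized spectrahedra, and tensor norms. \emph{Comm. Math. Phys.}, 2022.

\bibitem{BSV24} M.~Boedihardjo, T.~Strohmer and R.~Vershynin. Metric geometry of the privacy-utility tradeoff. arXiv:2405.00329, 2024.

\bibitem{BCSZ18} C.~Borgs, J.~Chayes, A.~Smith and I.~Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.

\bibitem{BLM13} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{BN10} H.~Brenner and K.~Nissim. Impossibility of differentially private universally optimal mechanisms. FOCS 2010; \emph{SIAM J. Comput.} 43(5):1513--1540, 2014.

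\bibitem{BNS18} M.~Bun, J.~Nelson and U.~Stemmer. Heavy hitters and the structure of local privacy. PODS 2018; arXiv:1711.04740.

\bibitem{BS16} M.~Bun and T.~Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016; arXiv:1605.02065.

\bibitem{DJW13} J.~Duchi, M.~Jordan and M.~Wainwright. Local privacy and statistical minimax rates. FOCS 2013.

\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

\bibitem{DRV10} C.~Dwork, G.~Rothblum and S.~Vadhan. Boosting and differential privacy. FOCS 2010.

\bibitem{EP04} M.~Elkin and D.~Peleg. $(1+\epsilon,\beta)$-spanner constructions for general graphs. \emph{SIAM J. Comput.} 33(3):608--631, 2004.

\bibitem{FMPD22} N.~Fernandes, A.~McIver, C.~Palamidessi and M.~Ding. Universal optimality and robust utility bounds for metric differential privacy. CSF 2022.

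\bibitem{GRS09} A.~Ghosh, T.~Roughgarden and M.~Sundararajan. Universally utility-maximizing privacy mechanisms. STOC 2009; \emph{SIAM J. Comput.} 41(6):1673--1693, 2012.

\bibitem{GS10} M.~Gupte and M.~Sundararajan. Universally optimal privacy mechanisms for minimax agents. PODS 2010.

\bibitem{HT10} M.~Hardt and K.~Talwar. On the geometry of differential privacy. STOC 2010.

\bibitem{KL10} D.~Kifer and B.-R. Lin. Towards an axiomatization of statistical privacy and utility. PODS 2010.

\bibitem{KHP16} F.~Koufogiannis, S.~Han and G.~Pappas. Gradual release of sensitive data under differential privacy. arXiv:1504.00429, 2015.

\bibitem{LWMW25} Y.~Lin, E.~Wang, Y.-A. Ma and Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. Preprint, 2025.

\bibitem{McS34} E.~J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.} 40:837--842, 1934.

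\bibitem{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. FOCS 2007.

\bibitem{Pre73} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34:335--343, 1973.

\bibitem{Zha26} Z.~Zhang. Releasing one private state to decision-makers with unknown utilities. arXiv:2612.08562, 2026.

\end{thebibliography}

\end{document}
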